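\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dreg}{\textup{D-Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dynamic Regret Linear in the Path Length\\ for Policy Optimization with Unknown Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic MDPs with an unknown fixed transition kernel and adversarial, fully observed rewards, and measure regret against the optimal policy of each episode. Let $K$ be the number of episodes and $P_T$ the path length of these policies. Fei, Yang, Wang and Xie bounded the cost of non-stationarity by $K^{2/3}P_T^{1/3}$, and later work lowered it to $\sqrt{KP_T}$. We show that the cost is linear in $P_T$, with only a logarithmic factor of $K$. With $S$ states, $A$ actions and horizon $H$, a policy optimization algorithm that does not know $P_T$ has dynamic regret $\tilde O(\sqrt{H^3S^2AK}+H^2P_T)$ against adaptive adversaries. Against oblivious adversaries the bound is $\tilde O(\sqrt{H^3SAK}+H^2P_T)$, up to a lower-order term. We prove that both square-root terms are optimal up to logarithms, so adaptivity costs a factor $\sqrt S$, and that the term in $P_T$ is optimal up to logarithms and one factor of $H$.
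\end{abstract}

\section{Introduction}

An agent that meets a stream of tasks in one environment must learn the dynamics while following a moving objective. No single policy need do well on the whole stream. A natural benchmark is then the best policy for each task, and the cumulative shortfall from this benchmark is called dynamic regret.

Fei, Yang, Wang and Xie \cite{fei} studied this benchmark in episodic Markov decision processes (MDPs) with an unknown kernel and adversarial rewards. Their bound has an \emph{exploration term}, which pays for the unknown kernel, and an \emph{adaptation term}, which depends on the path length $P_T$ of the optimal policies. Over $K$ episodes their adaptation term grows as $K^{2/3}P_T^{1/3}$. Li, Zhao and Zhou \cite{li23,li24a,li24b} reduced it to $\sqrt{KP_T}$ and proved a matching lower bound.

That lower bound concerns arbitrary comparator sequences, and it leaves the question of \cite{fei} open. If the kernel is known and optimal policies are unique, replaying the previous optimal policy already has regret linear in $P_T$. With an unknown kernel this strategy is unavailable: two policies may be statistically indistinguishable in one episode and far apart in value in the next. We show that the linear rate is nevertheless attainable, together with the optimal exploration term. For example, when $P_T=\sqrt K$ the bound of \cite{fei} grows as $K^{5/6}$, those of \cite{li23,li24a,li24b} as $K^{3/4}$, and ours as $K^{1/2}$.

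\paragraph{Our contributions.}
\begin{itemize}
\item We give an algorithm, POSE, with adaptation term $O(H^2P_T\log(AK))$. It uses a fixed step size, never restarts, and does not know $P_T$ (Theorem \ref{thm:adaptive}). An extension, POSE+, also retains the earlier square-root guarantee when $P_T$ is very large (Theorem \ref{thm:plus}).
\item Against oblivious adversaries, POSE with a smaller confidence radius has exploration term $\tilde O(\sqrt{H^3SAK})$, the minimax rate of stationary MDPs (Theorem \ref{thm:oblivious}).
\item An adaptive adversary can force regret $\Omega(\sqrt{H^3S^2AK})$ with fewer than $S$ changes of the reward (Theorem \ref{thm:lower1}). A term of order $HP_T$ is necessary even when the kernel is known (Theorem \ref{thm:lower2}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Exploration & Adaptation & Knows $P_T$\\
\midrule
Fei et al.\ \cite{fei} & $\sqrt{H^4S^2AK}$ & $H^2K^{2/3}P_T^{1/3}$ & yes\\
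Li et al.\ \cite{li24a,li24b} & at least linear in $S$ & $H\sqrt{KP_T}$ & no\\
Theorem \ref{thm:plus} (adaptive) & $\sqrt{H^3S^2AK}$ & $\min\{H^2P_T,H\sqrt{KP_T}\}$ & no\\
Theorem \ref{thm:oblivious} (oblivious) & $\sqrt{H^3SAK}$ & $H^2P_T$ & no\\
\midrule
Lower bound (adaptive) & $\sqrt{H^3S^2AK}$ & $HP_T$ & \\
Lower bound (oblivious) & $\sqrt{H^3SAK}$ & $HP_T$ & \\
\bottomrule
\end{tabular}
\caption{Regret against per-episode optimal policies, without logarithms and lower-order terms. Section \ref{sec:main} gives the parameter ranges of the lower bounds.}
\end{table}

\paragraph{Related work.}
Zhao, Li and Zhou \cite{zhao} obtained square-root dynamic regret against arbitrary comparators when the kernel is known. For unknown kernels, \cite{li23} used policy optimization with fixed share and a step size tuned to $P_T$. The works \cite{li24a,li24b} removed the tuning with an ensemble of occupancy-measure learners. Their adaptation term is $\tilde O(\sqrt{HK(H+\bar P_T)})$, where $\bar P_T\le HP_T$ is the path length of the occupancy measures. To our knowledge this is the best earlier guarantee for the benchmark of \cite{fei}. Bounds linear in the path length of the minimizers are known in online convex optimization \cite{yang}, where no exploration is needed. Bounds in terms of the variation of the rewards, such as \cite{wei}, address a different regime, since rewards may change in every episode while $P_T=0$.

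For static regret with an unknown kernel, the bound $\tilde O(\sqrt{H^4S^2AK})$ of \cite{rosenberg} was improved in $S$ by \cite{tiapkin,schlisselberg}. The minimax rate $\tilde O(\sqrt{H^3SAK})$ was recently reached in \cite{litsuchiya,zhang}, even under bandit feedback. All these results compare with one fixed policy. Wu, Braverman and Yang \cite{wu} study rewards announced \emph{before} each episode. For time-homogeneous kernels they prove a lower bound $\Omega(\sqrt{H^2S^2AK})$, with no budget on the number of changes. This is the closest predecessor of Theorem \ref{thm:lower1}.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. The symbol $\tilde O$ hides logarithms. For a distribution $p$ and a function $f$ on a finite set, $pf$ is the mean and $\sd_p(f)$ the standard deviation. The Hellinger distance $\hel(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $\hel(p,q)^2\le\KL(p\|q)$. Throughout, $A,K\ge2$, $\delta\in(0,1]$ and $\iota=\log(6HSAK/\delta)$.

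\section{Preliminaries}

\subsection{Episodic MDPs and dynamic regret}

The MDP has a state set $\cS$ of size $S$, $A$ actions, horizon $H$ and initial state $s_1$. For a step-state-action triple $z=(h,s,a)$, the next state has an unknown law $p_z$. In episode $k$ the agent chooses a Markov policy $\pi^k$, and the adversary simultaneously chooses rewards $r^k(z)\in[0,1]$. The agent executes $\pi^k$ and observes its trajectory and the whole function $r^k$. An \emph{adaptive} adversary may use the kernel and the history of earlier episodes, as in \cite{fei}. An \emph{oblivious} adversary may use the kernel but fixes $r^1,\dots,r^K$ in advance.

Let $V_h^{\pi,k}$ be the value function of $\pi$ under $r^k$, and let $V_h^{*,k}$ and $Q_h^{*,k}$ be the optimal value and action-value functions. The occupancy measure $\mu^\pi(z)$ is the probability that $\pi$ visits $z$. With $\gap^k(z)=V_h^{*,k}(s)-Q_h^{*,k}(s,a)\in[0,H]$, the Bellman equations give
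\begin{equation}\label{eq:gap}
V_1^{\pi,k}(s_1)=\ip{\mu^\pi}{r^k},\qquad V_1^{*,k}(s_1)-V_1^{\pi,k}(s_1)=\ip{\mu^\pi}{\gap^k}.
\end{equation}
A policy is \emph{optimal in episode $k$} if the second quantity is zero. The dynamic regret is
\[
\dreg(K)=\sum_{k\in[K]}\bigl[V_1^{*,k}(s_1)-V_1^{\pi^k,k}(s_1)\bigr].
\]

\subsection{Measures of non-stationarity}

Let $\pi^{*,k}$ be optimal in episode $k$. Our upper bounds hold for all choices of these policies at once, so ties may be broken in hindsight. Keeping the subscript $T=KH$ of \cite{fei}, define
\[
P_T=\sum_{k=2}^K\sum_{h=1}^H\max_{s}\bigl\|\pi_h^{*,k}(\cdot|s)-\pi_h^{*,k-1}(\cdot|s)\bigr\|_1,\qquad
\bar P_T=\sum_{k=2}^K\bigl\|\mu^{\pi^{*,k}}-\mu^{\pi^{*,k-1}}\bigr\|_1 .
\]
Let $N_T$ be the least number of intervals into which $[K]$ can be cut so that, on each interval, one policy is optimal in every episode. The next lemma is proved in Appendix \ref{app:measures}.

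\begin{lem}\label{lem:measures}
We have $\bar P_T\le HP_T$ and $N_T\le1+P_T/2$.
\end{lem}

\begin{rem}\label{rem:initial}
The model in \cite{fei} allows arbitrary initial states, but the telescoping step of the proof there treats the initial state as constant. Some restriction is needed for an adaptation term free of $S$. Take $H=1$ and $A=2$, and let the initial state cycle through $\cS$. In each episode, reward one random action at that state and nothing else. One policy is optimal throughout each cycle, so $P_T\le2K/S$, yet every algorithm has expected regret $K/2$. We therefore fix $s_1$. Remark \ref{rem:extension} covers arbitrary initial states at the cost of this necessary factor $S$.
\end{rem}

\section{Algorithms}

Both algorithms use KL confidence sets, as in \cite{filippi}, refreshed when a visit count doubles. If $z$ has been visited before episode $k$, let $n^k(z)$ be the largest power of two not exceeding the number of visits. Let $\hat p_z^k$ be the empirical law of the first $n^k(z)$ next states observed from $z$, and set
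\[
\cC^k(z)=\bigl\{\text{distributions } q \text{ on }\cS:\ n^k(z)\,\KL(\hat p_z^k\|q)\le\beta\bigr\}.
\]
If $z$ is unvisited, let $n^k(z)=1$ and let $\cC^k(z)$ contain all distributions.

\subsection{POSE}

Algorithm \ref{alg:pose} is \textbf{P}olicy \textbf{O}ptimization with \textbf{S}oft \textbf{E}valuation. The \emph{soft evaluation} of a policy $\pi$ in episode $k$ is the pair $(Q,W)$ defined by $W_{H+1}=0$ and, for $h=H,\dots,1$ and $z=(h,s,a)$,
\begin{equation}\label{eq:soft}
Q_h(s,a)=r^k(z)+\max_{q\in\cC^k(z)}qW_{h+1},\qquad
W_h(s)=H\log\sum_a\pi_h(a|s)\,e^{Q_h(s,a)/H}.
\end{equation}
Both functions take values in $[0,H-h+1]$, so no clipping is needed. Each maximization reduces to a one-dimensional problem \cite{filippi}.

\begin{algorithm}[h]
\caption{POSE}\label{alg:pose}
\begin{algorithmic}[1]
\Require confidence radius $\beta$, sharing rate $\gamma\in(0,1/2]$
\State Let $\pi^1$ be the uniform policy
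\For{$k=1,\dots,K$}
\State Execute $\pi^k$ and observe the trajectory and $r^k$
\State Compute the soft evaluation $(Q^k,W^k)$ of $\pi^k$ by \eqref{eq:soft}
\State Set $\pi_h^{k+1}(a|s)=(1-\gamma)\,\pi_h^k(a|s)\,e^{(Q_h^k(s,a)-W_h^k(s))/H}+\gamma/A$ for all $(h,s,a)$
\EndFor
\end{algorithmic}
\end{algorithm}

The update is fixed share \cite{herbster,cgls}, which \cite{li23} applied to policy optimization. The log-sum-exp backup comes from mirror descent with the conditional entropy \cite{neu}. The stability-matching bonus of \cite{schlisselberg} is a second-order counterpart of that backup, used there for static regret. What is particular to POSE is the step size $1/H$, which does not shrink with $K$.

\subsection{POSE+}

POSE+ adds occupancy-measure learners in the style of \cite{zimin,rosenberg,zhao,li24a}. Let $\cM^k$ be the set of occupancy measures of all policies under all kernels whose row $z$ lies in $\cC^k(z)$ for every $z$. Let $D(\mu\|x)=\sum_z[\mu(z)\log\frac{\mu(z)}{x(z)}-\mu(z)+x(z)]$, $\xi=1/(HSAK)$ and $J=1+\lceil\log_2K\rceil$. There are $J+1$ learners, which share the confidence sets.

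Learner $0$ updates its policy $\pi^{k,0}$ as in Algorithm \ref{alg:pose}, whether or not that policy is executed. Learner $j\in[J]$ has step size $\alpha_j=2^{1-j}$, starts from $x^{1,j}\equiv\xi$, and computes
\[
\hat\mu^{k,j}=\operatorname*{argmin}_{\mu\in\cM^k}D(\mu\|x^{k,j}),\qquad x^{k+1,j}(z)=\hat\mu^{k,j}(z)\,e^{\alpha_jr^k(z)}+\xi .
\]
It proposes $\pi_h^{k,j}(a|s)\propto\hat\mu^{k,j}(h,s,a)$, taken uniform where the mass is zero. After episode $k$, every learner is scored by $Y^{k,j}=W_1^{k,j}(s_1)$, where $W^{k,j}$ comes from the soft evaluation of $\pi^{k,j}$. In episode $k$, POSE+ executes $\pi^{k,j_k}$, where $j_k=j$ with probability proportional to $\exp\bigl(\sum_{t<k}Y^{t,j}/(H\sqrt K)\bigr)$.

\section{Main results}\label{sec:main}

\begin{thm}[Upper bound for POSE, adaptive adversary]\label{thm:adaptive}
Run POSE with $\beta=2S\iota$ and $\gamma=1/K$. Against any adaptive adversary, with probability at least $1-\delta$,
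\[
\dreg(K)\lesssim\sqrt{H^3S^2AK}\,\iota+H\bar P_T\log(AK)\le\sqrt{H^3S^2AK}\,\iota+H^2P_T\log(AK).
\]
\end{thm}

The proof is in Appendix \ref{app:adaptive}. Against an oblivious adversary the radius can be free of $S$, even though the confidence sets then need not contain the true kernel.

\begin{thm}[Upper bound for POSE, oblivious adversary]\label{thm:oblivious}
Run POSE with $\beta=4\iota$ and $\gamma=1/K$. Against any oblivious adversary, with probability at least $1-\delta$,
\[
\dreg(K)\lesssim\sqrt{H^3SAK}\,\iota+H^2N_T\log(AK)+H^2SA(H+S)\,\iota^2 .
\]
The same bound holds with $P_T$ in place of $N_T$.
\end{thm}

\begin{thm}[Upper bound for POSE+]\label{thm:plus}
Run POSE+ with $\beta=2S\iota$ and $\gamma=1/K$. Against any adaptive adversary, with probability at least $1-\delta$,
\[
\dreg(K)\lesssim\sqrt{H^3S^2AK}\,\iota+\min\Bigl\{H\bar P_T\,\iota,\ \sqrt{HK\bar P_T\,\iota}\Bigr\}.
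\]
\end{thm}

These are proved in Appendices \ref{app:oblivious} and \ref{app:plus}. In the two lower bounds below, a bound on $P_T$ means that some choice of optimal policies satisfies it.

\begin{thm}[Lower bound for the exploration term]\label{thm:lower1}
There are universal constants $c,C>0$ with the following property. Suppose $S\ge C\log(HSA)$ and $H\ge4\log_2S$. Let $m$ be an integer with $1\le m\le S/4$, and let $K\ge mHSA$. For every algorithm there are a kernel and an adaptive adversary such that the reward changes at most $m-1$ times, $P_T\le4(m-1)\log_2S$, and
\[
\E[\dreg(K)]\ge c\sqrt{mH^3SAK}.
\]
For $m=1$ the adversary is oblivious.
\end{thm}

\begin{thm}[Lower bound for the adaptation term]\label{thm:lower2}
Let $S,H\ge4$, $P\ge0$ and $d=\min\{\lfloor\log_4S\rfloor,\lfloor H/4\rfloor\}$. There is a kernel such that, for every algorithm, even one that knows the kernel, some oblivious adversary has $P_T\le P$ and
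\[
\E[\dreg(K)]\ge\frac H4\min\Bigl\{K,\frac{dP}{6}\Bigr\}.
\]
\end{thm}

The proofs are in Appendices \ref{app:lower1} and \ref{app:lower2}. The case $m=1$ of Theorem \ref{thm:lower1} is the known stationary lower bound \cite{domingues}. Under the conditions on $S$ and $H$ in that theorem, the minimax dynamic regret subject to $P_T\le P$ behaves as follows.
\begin{itemize}
\item \emph{Oblivious adversary.} If $P\le\sqrt{SAK/H}$ and $K\ge HSA(H+S)^2$, it is $\tilde\Theta(\sqrt{H^3SAK})$. Up to logarithms, this much non-stationarity is free.
\item \emph{Adaptive adversary.} If $S\log_2S\le P\le S\sqrt{AK/H}$ and $K\ge HS^2A$, it is $\tilde\Theta(\sqrt{H^3S^2AK})$. The factor $S$ in the exploration term of \cite{fei} is thus unavoidable in their model.
\item \emph{Larger budgets.} For larger $P\le K$, it lies between $\Omega(HP)$ and $\tilde O(H^2P)$. We do not close this factor of $H$. Theorem \ref{thm:lower2} gives $\Omega(\min\{HK,H^2P\})$ when $S\ge2^{H/2}$, but the right power of $H$ for $S$ polynomial in $H$ remains open.
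\end{itemize}

\paragraph{Technical highlights.}
The usual analysis of mirror descent has a stability term proportional to the step size times $K$, which forces a small step size. Our comparator is optimal in each episode, so all gaps are nonnegative and the regret itself can absorb this term. Lemma \ref{lem:self} makes this precise: for \emph{every} policy $\pi$ with soft evaluation $W$,
\[
V_1^{*,k}(s_1)-V_1^{\pi,k}(s_1)\le5\bigl[V_1^{*,k}(s_1)-W_1(s_1)\bigr]+5e\,\ip{\mu^\pi}{b^k},
\]
where $b^k$ is a Bernstein-type error. The bracket telescopes along the comparator. The error is weighted by the agent's own occupancy measure, so its sum is controlled by visit counts.

In Theorem \ref{thm:oblivious} the backups need not be optimistic in any single episode. We cut time into intervals on which the comparator and the confidence sets are constant, and average the comparator's value functions over each interval. A ball of radius $O(\iota/n)$ contains a distribution that gives this one averaged function its correct mean. That is enough for optimism on average over the interval.

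In Theorem \ref{thm:lower1} the adversary correlates the reward with the agent's current estimation error at a random triple $z$. That error has posterior mean zero, so the reward reveals nothing about which triple was chosen. The agent must search again after each change.

\paragraph{Comparison with existing results.}
In every regime of both theorems of \cite{fei}, including the one that uses predictions, the adaptation term is at least of order $H^2P_T$. Up to a logarithm, Theorem \ref{thm:adaptive} therefore dominates both, and it saves $\sqrt H$ in the exploration term.

Divided by $K$, the adaptation term of \cite{li24a,li24b} is $\sqrt{H\bar P_T/K}$. Ours is its square, $H\bar P_T/K$, and is smaller whenever $\bar P_T<K/H$. For larger $\bar P_T$ both bounds are at least $K$, and Theorem \ref{thm:plus} attains the better one. The guarantees in \cite{li24a,li24b} also cover arbitrary comparators and linear function approximation, where we claim no improvement.

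\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma \ref{lem:measures}}\label{app:measures}

The first inequality is \cite[Lemma 6]{zhao}. It follows by iterating the bound
\[
\|\mu_h^\pi-\mu_h^{\pi'}\|_1\le\|\mu_{h-1}^\pi-\mu_{h-1}^{\pi'}\|_1+\max_s\|\pi_h(\cdot|s)-\pi'_h(\cdot|s)\|_1,
\]
where $\mu_h$ is the part of $\mu$ at step $h$.

For the second, cut $[K]$ greedily into maximal intervals $I$ such that, for every $(h,s)$, the supports of $\pi_h^{*,k}(\cdot|s)$, $k\in I$, share an action. For each $k\in I$, the policy that plays these shared actions visits only triples that $\pi^{*,k}$ visits with positive probability. By \eqref{eq:gap} it is optimal in episode $k$.

If $I=[k_0,k_1]$ is not the last interval, then at some $(h,s)$ every action has probability zero at some time in $[k_0,k_1+1]$. The variation of $\pi_h^{*,k}(a|s)$ over that range is at least $\pi_h^{*,k_0}(a|s)+\pi_h^{*,k_1+1}(a|s)$. Summing over $a$, the terms $k=k_0+1,\dots,k_1+1$ contribute at least $2$ to $P_T$. These index ranges are disjoint for different $I$. \qed

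\subsection{Concentration}

The next lemma is a form of the empirical likelihood bound behind KL-UCB \cite{honda,cappe}. We include a proof, which uses the averaging argument for universal portfolios \cite{blum}.

\begin{lem}\label{lem:el}
Fix $f:\cS\to\mathbb R$, and let $\hat p$ be the empirical law of $n$ independent draws $X_i\sim p$. With probability at least $1-e(n+1)e^{-\beta}$, some distribution $q$ satisfies $qf=pf$ and $n\KL(\hat p\|q)\le\beta$.
\end{lem}

\begin{proof}
Let $g=f-pf$. If $g=0$ on the support of $p$, take $q=\hat p$. Otherwise $g$ takes both signs, and $\Lambda=\{\lambda:1+\lambda g\ge0\text{ on }\cS\}$ is a compact interval with $0$ in its interior. For each $\lambda\in\Lambda$, the product $F(\lambda)=\prod_i(1+\lambda g(X_i))$ is nonnegative with mean one.

Let $\lambda^*$ maximize $F$ on $\Lambda$. On the subinterval $\frac n{n+1}\lambda^*+\frac1{n+1}\Lambda$ we have $F\ge(\frac n{n+1})^nF(\lambda^*)\ge F(\lambda^*)/e$. Hence $F(\lambda^*)$ is at most $e(n+1)$ times the average of $F$ over $\Lambda$. By Markov's inequality, $\log F(\lambda^*)\le\beta$ with the stated probability.

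Since $F(\lambda^*)\ge1$, we may define $q_0=\hat p/(1+\lambda^*g)$ on the support of $\hat p$, and $q_0=0$ elsewhere. Put $t=\sum_sq_0(s)g(s)=(\log F)'(\lambda^*)/n$. Then $\sum_sq_0(s)+\lambda^*t=1$. If $t=0$, take $q=q_0$. Otherwise $\lambda^*$ is an endpoint of $\Lambda$, $\lambda^*t>0$, and $\lambda^*g(s_0)=-1$ for some $s_0$. In that case obtain $q$ by adding mass $\lambda^*t$ to $q_0$ at $s_0$. In both cases $q$ is a distribution, $qg=0$, and $n\KL(\hat p\|q)\le\log F(\lambda^*)$.
\end{proof}

For each $z$, draw an i.i.d.\ sequence from $p_z$ in advance and use its $i$-th element at the $i$-th visit to $z$. Let $\hat p_{z,n}$ be the empirical law of the first $n$ elements. We use three events, each of probability at least $1-\delta/3$.

\emph{Event $\cE_1$:} $n\KL(\hat p_{z,n}\|p_z)\le2S\iota$ for all $z$ and $n\le K$. This follows from the method of types, $\Pr(n\KL(\hat p_{z,n}\|p_z)>x)\le(n+1)^Se^{-x}$ \cite[Theorem 11.2.1]{cover}, and a union bound.

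\emph{Event $\cE_2$:} $\sum_k\ip{\mu^{\pi^k}}{1/n^k}\lesssim HSA\iota$. To see this, let $Z_k\in[0,1]$ be the average of $1/n^k(z)$ over the $H$ triples visited in episode $k$. Its mean given the past and $\pi^k$ is $\bar Z_k=\ip{\mu^{\pi^k}}{1/n^k}/H$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_k(\bar Z_k/2-Z_k)$ is a supermartingale. So $\sum_k\bar Z_k\le2\sum_kZ_k+2\log(3/\delta)$ with probability at least $1-\delta/3$. Finally, $n^k(z)$ is at least half the visit count, so $H\sum_kZ_k\le HSA(3+2\log K)$.

\emph{Event $\cE_3$} (oblivious adversary only). Fix optimal policies $u^1,\dots,u^K$ that are constant on each of $N_T$ intervals. Let $\mathcal F_h$ consist of the functions $V_h^{*,k}$, $k\in[K]$, and the averages $|I|^{-1}\sum_{k\in I}V_h^{u^k,k}$ over all intervals $I\subseteq[K]$. This family is not random and has at most $2K^2$ members. The event is that for all $z=(h,s,a)$, $n\le K$ and $f\in\mathcal F_{h+1}$, some $q$ has $qf=p_zf$ and $n\KL(\hat p_{z,n}\|q)\le4\iota$. By Lemma \ref{lem:el}, it fails with probability at most $4eHSAK^4e^{-4\iota}\le\delta/3$.

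The \emph{good event} is $\cE_1\cap\cE_2$ for Theorems \ref{thm:adaptive} and \ref{thm:plus}, and $\cE_1\cap\cE_2\cap\cE_3$ for Theorem \ref{thm:oblivious}. In both settings $\beta\le4S\iota$, and on the good event
\begin{equation}\label{eq:match}
\text{every }\cC^k(z)\text{ contains some }q'\text{ with }q'V_{h+1}^{*,k}=p_zV_{h+1}^{*,k}.
\end{equation}
Indeed, for $\beta=2S\iota$ we may take $q'=p_z$ by $\cE_1$, and for Theorem \ref{thm:oblivious} we use $\cE_3$.

\subsection{Model error}

If $\max f-\min f\le R$, then
\begin{equation}\label{eq:hel}
|qf-pf|\le2\,\hel(p,q)\,\sd_p(f)+R\,\hel(p,q)^2,\qquad \sd_q(f)\le\sd_p(f)+R\,\hel(p,q).
\end{equation}
For the first bound, sum $g=f-pf$ against $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and use Cauchy--Schwarz. For the second, use $\sd_q(f)\le\|\sqrt q\,g\|_2$ and the triangle inequality.

For $z=(h,s,a)$ define
\[
b^k(z)=4\,\sd_{p_z}(V_{h+1}^{*,k})\sqrt{\frac{\beta}{n^k(z)}}+\frac{320\,HS\iota}{n^k(z)} .
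\]
The next two lemmas use the standard devices of splitting off the optimal value function and summing variances along a trajectory \cite{azar}.

\begin{lem}\label{lem:error}
On the good event, for all $k$, $z=(h,s,a)$, $q\in\cC^k(z)$ and $W:\cS\to[0,H]$,
\[
qW-p_zW\le b^k(z)+\frac{\sd_{p_z}(W-V_{h+1}^{*,k})^2}{2e^2H}.
\]
\end{lem}

\begin{proof}
If $z$ is unvisited, the left side is at most $H\le b^k(z)$. Otherwise write $p=p_z$, $n=n^k(z)$, $V=V_{h+1}^{*,k}$ and $\rho=4\sqrt{S\iota/n}$, and take $q'$ from \eqref{eq:match}. By $\cE_1$ and the triangle inequality through $\hat p_z^k$, both $\hel(q,p)$ and $\hel(q',p)$ are at most $\rho$, and $\hel(q,q')\le2\sqrt{\beta/n}$. Then \eqref{eq:hel} gives
\begin{align*}
(q-p)V=(q-q')V&\le4\sqrt{\beta/n}\,\bigl(\sd_p(V)+H\rho\bigr)+4H\beta/n,\\
(q-p)(W-V)&\le2\rho\,\sd_p(W-V)+2H\rho^2\le\frac{\sd_p(W-V)^2}{2e^2H}+(2e^2+2)H\rho^2 .
\end{align*}
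Add these and use $\beta\le4S\iota$ and $32+16+16(2e^2+2)\le320$.
\end{proof}

\begin{lem}\label{lem:sum}
On the good event, $\sum_k\ip{\mu^{\pi^k}}{b^k}\lesssim\sqrt{\beta H^3SAK\iota}+H^2S^2A\iota^2$.
\end{lem}

\begin{proof}
Fix $k$ and write $V_h=V_h^{*,k}$. Let $z_h=(h,s_h,a_h)$ be the trajectory of any policy. Since $V_{H+1}=0$ and $0\le p_{z_h}V_{h+1}\le V_h(s_h)\le H$,
\[
\E\sum_h\sd_{p_{z_h}}(V_{h+1})^2\le\E\sum_h\bigl[V_h(s_h)^2-(p_{z_h}V_{h+1})^2\bigr]\le2H\,\E\sum_h\bigl[V_h(s_h)-p_{z_h}V_{h+1}\bigr]\le2H^2 .
\]
By Cauchy--Schwarz and $\cE_2$, the first part of $b^k$ contributes $O(\sqrt{\beta\cdot H^2K\cdot HSA\iota})$. By $\cE_2$, the second part contributes $O(HS\iota\cdot HSA\iota)$.
\end{proof}

\subsection{Regret decomposition}

\begin{lem}\label{lem:self}
On the good event, for every $k$ and every policy $\pi$ with soft evaluation $(Q,W)$ in episode $k$,
\[
V_1^{*,k}(s_1)-V_1^{\pi,k}(s_1)\le5\bigl[V_1^{*,k}(s_1)-W_1(s_1)\bigr]+5e\,\ip{\mu^\pi}{b^k}.
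\]
\end{lem}

\begin{proof}
Drop the index $k$. Let $U_h=(W_h-V_h^*)/H$ and $x(z)=(Q_h(s,a)-Q_h^*(s,a))/H$. Both take values in $[-1,1]$. If $q$ attains the maximum in \eqref{eq:soft}, Lemma \ref{lem:error} gives
\[
x(z)-p_zU_{h+1}=\frac{qW_{h+1}-p_zW_{h+1}}H\le\frac{b(z)}H+\frac{\sd_{p_z}(U_{h+1})^2}{2e^2}.
\]
On $[-1,1]$ the exponential is increasing and $e$-Lipschitz, and its second derivative is at least $1/e$. Therefore
\begin{equation}\label{eq:exp}
e^{x(z)}\le e^{p_zU_{h+1}}+\frac{\sd_{p_z}(U_{h+1})^2}{2e}+\frac{e\,b(z)}H\le p_z\bigl(e^{U_{h+1}}\bigr)+\frac{e\,b(z)}H .
\end{equation}
For $x\ge-1$ and $y\in[0,1]$ we have $e^x-e^{x-y}\ge e^{-1}(1-e^{-1})y\ge y/5$. Combining this with the definition of $W_h$ and with \eqref{eq:exp},
\[
e^{U_h(s)}=\sum_a\pi_h(a|s)\,e^{x(z)-\gap(z)/H}\le\sum_a\pi_h(a|s)\Bigl[p_z\bigl(e^{U_{h+1}}\bigr)+\frac{e\,b(z)}H-\frac{\gap(z)}{5H}\Bigr].
\]
Iterating from $s_1$ and using $U_{H+1}=0$ yields
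\[
1+U_1(s_1)\le e^{U_1(s_1)}\le1+\frac eH\ip{\mu^\pi}{b}-\frac1{5H}\ip{\mu^\pi}{\gap}.
\]
Multiply by $5H$ and apply \eqref{eq:gap}.
\end{proof}

Let $W^k$ come from the soft evaluation of the executed policy, and let $R=\sum_k[V_1^{*,k}(s_1)-W_1^k(s_1)]$. By Lemmas \ref{lem:sum} and \ref{lem:self}, on the good event
\begin{equation}\label{eq:master}
\dreg(K)\le5R+O\bigl(\sqrt{\beta H^3SAK\iota}+H^2S^2A\iota^2\bigr).
\end{equation}
It remains to bound $R$ for each theorem.

\subsection{The policy update}

For the iterates of Algorithm \ref{alg:pose}, let $\ell^k(z)=-\log\pi_h^k(a|s)\in[0,\log(A/\gamma)]$. Dropping $\gamma/A$ from the update and using $-\log(1-\gamma)\le2\gamma$ gives
\begin{equation}\label{eq:update}
Q_h^k(s,a)-W_h^k(s)\le H\bigl[\ell^k(z)-\ell^{k+1}(z)\bigr]+2\gamma H .
\end{equation}
Write $\nu^k=\mu^{\pi^{*,k}}$, which has total mass $H$. For any functions $\lambda^k$ with values in $[0,B]$, summation by parts gives
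\begin{equation}\label{eq:abel}
\sum_{k=1}^K\ip{\nu^k}{\lambda^k-\lambda^{k+1}}\le\ip{\nu^1}{\lambda^1}+\sum_{k=2}^K\ip{\nu^k-\nu^{k-1}}{\lambda^k}\le(H+\bar P_T)B .
\end{equation}

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

On $\cE_1$ we have $p_z\in\cC^k(z)$, so $Q_h^k(s,a)\ge r^k(z)+p_zW_{h+1}^k$. Telescoping $W^k$ along a trajectory of $\pi^{*,k}$ and applying \eqref{eq:update},
\[
V_1^{*,k}(s_1)-W_1^k(s_1)=\sum_{z=(h,s,a)}\nu^k(z)\bigl[r^k(z)+p_zW_{h+1}^k-W_h^k(s)\bigr]\le H\ip{\nu^k}{\ell^k-\ell^{k+1}}+2\gamma H^2 .
\]
By \eqref{eq:abel},
\begin{equation}\label{eq:R}
R\le H(H+\bar P_T)\log(A/\gamma)+2\gamma H^2K .
\end{equation}
Put $E=\sqrt{H^3S^2AK}\,\iota$. With $\gamma=1/K$, \eqref{eq:master} and \eqref{eq:R} give
\[
\dreg(K)\lesssim E+H\bar P_T\log(AK)+H^2S^2A\iota^2 .
\]
The last term equals $E^2/(HK)$, which is at most $E$ if $E\le HK$. If $E>HK$, the theorem follows from $\dreg(K)\le HK$. Lemma \ref{lem:measures} gives the form with $P_T$. \qed

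\begin{rem}\label{rem:extension}
For arbitrary initial states, keep one policy per initial state, update it only in the episodes that start there, and share the confidence sets. The proof of \eqref{eq:master} is unchanged. The argument for \eqref{eq:R} applies to each of the $S$ subsequences of episodes, and each has policy path length at most $P_T$ by the triangle inequality. The regret is then $O(\sqrt{H^3S^2AK}\,\iota+SH^2P_T\log(AK))$.
\end{rem}

\section{Proof of Theorem \ref{thm:oblivious}}\label{app:oblivious}

Cut $[K]$ wherever $u^k$ changes or some confidence set changes. Each confidence set changes at most $1+\log_2K$ times, so there are at most $N_T+HSA(1+\log_2K)$ intervals. Fix one of them, $I$, with comparator $u$ and confidence sets $\cC(z)$. Let $\bar r,\bar Q,\bar W,\bar V$ be the averages of $r^k,Q^k,W^k,V^{u,k}$ over $k\in I$. Then $\bar V$ is the value function of $u$ under $\bar r$. Averaging \eqref{eq:update} gives
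\begin{equation}\label{eq:avg}
\bar Q_h(s,a)\le\bar W_h(s)+\epsilon\quad\text{for all }(h,s,a),\qquad\text{where }\epsilon=\frac{H\log(A/\gamma)}{|I|}+2\gamma H .
\end{equation}

We claim that $\bar W_h\ge\bar V_h-(H+1-h)\epsilon$ at every state. This holds for $h=H+1$. Assume it for $h+1$ and fix $z=(h,s,a)$. The interval $I$ is random, but $\cE_3$ covers all intervals, so some $q\in\cC(z)$ has $q\bar V_{h+1}=p_z\bar V_{h+1}$. This same $q$ is feasible in \eqref{eq:soft} for every $k\in I$. Hence
\[
\bar Q_h(s,a)\ge\bar r(z)+q\bar W_{h+1}\ge\bar r(z)+q\bar V_{h+1}-(H-h)\epsilon=\bar r(z)+p_z\bar V_{h+1}-(H-h)\epsilon .
\]
Combining this with \eqref{eq:avg} and averaging over $a\sim u_h(\cdot|s)$ proves the claim.

The policy $u$ is optimal throughout $I$, so $I$ contributes at most $|I|H\epsilon$ to $R$. Summing over the intervals with $\gamma=1/K$,
\[
R\le\bigl[N_T+HSA(1+\log_2K)\bigr]H^2\log(AK)+2H^2 .
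\]
Substitute this and $\beta=4\iota$ into \eqref{eq:master}. Lemma \ref{lem:measures} gives the form with $P_T$. \qed

\section{Proof of Theorem \ref{thm:plus}}\label{app:plus}

Let $R_j=\sum_k[V_1^{*,k}(s_1)-Y^{k,j}]$. Exponential weights over $J+1$ experts, with rate $\kappa$ and gains in $[0,H]$, has regret at most $\log(J+1)/\kappa+\kappa H^2K/8$ \cite[Theorem 2.2]{cbl}. Given the past, $j_k$ is independent of the scores of episode $k$. With $\kappa=1/(H\sqrt K)$ and the Azuma--Hoeffding inequality, we get
\[
R\le\min_jR_j+O(H\sqrt K\,\iota)
\]
with probability at least $1-\delta/3$. The proof of \eqref{eq:R} does not require the learner's policy to be executed, so \eqref{eq:R} bounds $R_0$.

Now fix $j\in[J]$ and drop it from the notation. The set $\cM^k$ is compact and convex. Indeed, it is the projection of the set of pairs $(\mu,y)$ with $\mu\ge0$ and $y_z\in\mu(z)\cC^k(z)$ that satisfy the linear flow constraints. On $\cE_1$ it contains $\nu^k$. The Pythagorean inequality for KL projection onto a closed convex set \cite{csiszar} therefore gives $D(\nu^k\|\hat\mu^k)\le D(\nu^k\|x^k)$. Also,
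\[
D(\nu^k\|x^{k+1})\le D(\nu^k\|\hat\mu^k)-\alpha\ip{\nu^k}{r^k}+\ip{\hat\mu^k}{e^{\alpha r^k}-1}+1/K .
\]
Let $\lambda^k=\log(4/x^k)$, which lies in $[0,\iota]$ because $\xi\le x^k\le4$. Using $e^t-1\le t+t^2$ on $[0,1]$,
\begin{align*}
\alpha\ip{\nu^k-\hat\mu^k}{r^k}&\le D(\nu^k\|x^k)-D(\nu^k\|x^{k+1})+\alpha^2H+1/K\\
&=\ip{\nu^k}{\lambda^k-\lambda^{k+1}}+\|x^k\|_1-\|x^{k+1}\|_1+\alpha^2H+1/K .
\end{align*}
The number $\ip{\hat\mu^k}{r^k}$ is the value of $\pi^{k,j}$ under a kernel with rows in the confidence sets. By Jensen's inequality and backward induction in \eqref{eq:soft}, it is at most $Y^{k,j}$. Summing over $k$ with \eqref{eq:abel} and $\|x^1\|_1\le1$,
\[
R_j\le\frac{(H+\bar P_T)\iota+2}{\alpha_j}+\alpha_jHK .
\]
If $\sqrt{(H+\bar P_T)\iota/(HK)}\le1$, some $\alpha_j$ is within a factor two of this number, and then $R_j\lesssim\sqrt{HK(H+\bar P_T)\iota}$. Otherwise the same bound follows from $R_j\le HK$. Insert the smaller of this bound and \eqref{eq:R} into \eqref{eq:master}, and absorb the terms free of $\bar P_T$ as in Appendix \ref{app:adaptive}. \qed

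\section{Proof of Theorem \ref{thm:lower1}}\label{app:lower1}

The waiting state and the tree below are from \cite{domingues}. The nearly uniform transitions are in the style of \cite{jin,wu}. The new ingredient is the adversary's rule for choosing rewards.

\paragraph{The MDP.}
Let $d=\lfloor S/4\rfloor$, $G=\lfloor\log_2(S/4)\rfloor$, $H_0=\lfloor H/4\rfloor$ and $L=\lfloor H/2\rfloor$. The states are $s_1$, the nodes of a complete binary tree of depth $G$, and absorbing states $(j,x)\in[d]\times\{\pm1\}$. There are at most $S$ of them.

At $s_1$, action $1$ waits and any other action moves to the root. At step $H_0$ all actions move to the root. Inside the tree, action $1$ moves left and the others move right. An \emph{arm} consists of an exit time from $s_1$, a leaf, and an action at that leaf. Distinct arms end in distinct triples $z$, and each episode pulls exactly one arm. The number of arms is $M=H_02^GA$, so $HSA/64\le M\le HSA$. For $C$ large we also have $M\ge\max\{2m,50\}$.

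Let $\tau=\lfloor K/m\rfloor\ge M$ and $\epsilon=\frac1{30}\sqrt{M/\tau}$. Draw independent uniform signs $\theta_{ij}$ for $i\in[M]$ and $j\in[d]$. Arm $i$ leads to $(j,x)$ with probability $(1+\epsilon x\theta_{ij})/(2d)$. This state is reached by step $H_0+G+2\le H/2$.

For $\sigma\in\{\pm1\}^d$, the reward $r_\sigma$ is one at the states $(j,\sigma_j)$ during the last $L$ steps, and zero otherwise. Under $r_\sigma$, arm $i$ has value
\[
\frac L2(1+\epsilon g_i),\qquad\text{where } g_i=\frac1d\sum_j\sigma_j\theta_{ij}.
\]

\paragraph{The adversary.}
Start with $y_{ij}=0$. Whenever arm $i$ leads to $(j,x)$, replace $y_{ij}$ by $(y_{ij}+\epsilon x)/(1+\epsilon xy_{ij})$. This is Bayes' rule for the mean of $\theta_{ij}$.

There are $m$ phases of $\tau$ episodes. Any remaining episodes reuse the last reward and have nonnegative regret. Call an arm \emph{fresh} if it has not yet been a target. At the start of a phase, the adversary draws a target $i^*$ uniformly from the fresh arms, of which there are at least $M/2$. It then draws independent signs $\sigma_j$ with means $(\theta_{i^*j}-y_{i^*j})/2$, and uses $r_\sigma$ throughout the phase.

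Every arm is pulled by a state-independent policy that plays action $1$ at all but $G+2\le\log_2S$ steps. Using such a policy for a best arm of each phase gives $P_T\le4(m-1)\log_2S$.

\paragraph{The posterior.}
At any time, condition on the agent's random seed and on all trajectories, targets and sign vectors so far. Their likelihood is a product of factors that each involve at most one $\theta_{ij}$. For a fresh arm, these factors come only from transitions. Hence the $\theta_{ij}$ are conditionally independent, and for fresh $i$ they have means $y_{ij}$.

Fix a phase, and let $\cG$ be this information just before its target is drawn. Below, $y$ denotes the values at that time. It follows that
\begin{equation}\label{eq:uniform}
\text{given }\cG,\ i^*\text{ and }(\theta_{ij})_{i\ne i^*},\text{ the vector }\sigma\text{ is uniform on }\{\pm1\}^d .
\end{equation}

\paragraph{The target is good.}
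We have $\E[g_{i^*}\mid\cG,i^*]=\frac1{2d}\sum_j(1-y_{i^*j}^2)$. While arm $i$ is fresh, $y_{ij}$ is a martingale. Each episode moves at most one such coordinate, by at most $2\epsilon$. Removing an arm from the fresh set can only decrease $\Phi=\sum_{i\text{ fresh}}\sum_jy_{ij}^2$. Thus $\E\Phi\le4\epsilon^2K$ at all times. Since $K\le2m\tau\le2d\tau$,
\[
\E g_{i^*}\ge\frac12-\frac1{2d}\cdot\frac{4\epsilon^2K}{M/2}\ge\frac12-\frac8{900}\ge0.49 .
\]

\paragraph{The other arms are not.}
By \eqref{eq:uniform} and the maximal inequality for sub-Gaussian variables,
\[
\E\max_{i\ne i^*}|g_i|\le\sqrt{2\log(2M)/d}\le0.1
\]
for $C$ large.

\paragraph{The target is rarely pulled.}
Condition on $\cG$, and let $\tau_i$ count the pulls of arm $i$ in the phase. Let $\mathbb Q_i$ be the law of $\sigma$ and the phase's trajectories given $i^*=i$. Let $\mathbb Q_0$ be their law when $\sigma$ is instead drawn uniformly and independently of $\theta$.

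By \eqref{eq:uniform}, $\sigma$ is uniform under both laws. Given $\sigma$ and the trajectories so far, the parameters of each arm other than $i$ have the same posterior under both laws, by the factorization above. So only pulls of $i$ contribute to the chain rule for $\KL(\mathbb Q_0\|\mathbb Q_i)$. For such a pull, both predictive distributions have all entries in $[\frac{1-\epsilon}{2d},\frac{1+\epsilon}{2d}]$. Their KL divergence is at most their $\chi^2$ divergence, which is at most $8\epsilon^2$.

Hence $\KL(\mathbb Q_0\|\mathbb Q_i)\le8\epsilon^2\E_0\tau_i$, and Pinsker's inequality gives $\E_i\tau_i\le\E_0\tau_i+2\epsilon\tau\sqrt{\E_0\tau_i}$. Averaging over the fresh arms, with $\sum_i\tau_i=\tau$,
\[
\frac{\E\tau_{i^*}}\tau\le\frac2M+2\epsilon\sqrt{\frac{2\tau}M}\le0.14 .
\]

\paragraph{Putting together.}
The optimal value is at least that of arm $i^*$. The sum of $g_i$ over the agent's pulls in the phase is at most $\tau_{i^*}+\tau\max_{i\ne i^*}|g_i|$. The expected regret of the phase is therefore at least
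\[
\frac{L\epsilon\tau}2\,(0.49-0.14-0.1)=\frac{L\epsilon\tau}8 .
\]
The $m$ phases together give $mL\sqrt{M\tau}/240\gtrsim\sqrt{mH^3SAK}$. This is an average over $\theta$ and the adversary's random seed, so some fixed choice of both attains it. For $m=1$, that choice fixes the reward in advance. \qed

\section{Proof of Theorem \ref{thm:lower2}}\label{app:lower2}

The states are the strings in $\{0,1\}^{2d}$, and $s_1$ is the zero string. At step $h\le2d$, action $1$ writes $0$ in position $h$ and every other action writes $1$. After step $2d$ the state is frozen.

There are $B=1+\lfloor P/6\rfloor$ blocks of $d$ episodes, truncated at episode $K$. All rewards after the last block are zero. Block $t$ has a prefix $w_t=1^j0^{d-j}$, where $j=(t-1)\bmod d$, and an independent uniform string $x_t\in\{0,1\}^d$. In the $i$-th episode of block $t$, each step $h>2d$ has reward one if the state begins with $w_t$ and has $x_{t,i}$ in position $d+i$. All other rewards are zero.

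The optimal value of such an episode is $H-2d\ge H/2$. The bit $x_{t,i}$ is independent of the agent's policy in that episode, so the agent's expected value is at most half the optimum. The expected regret is therefore at least $\frac H4\min\{K,Bd\}\ge\frac H4\min\{K,dP/6\}$, and some fixed choice of the strings attains this.

To bound $P_T$, group the blocks into rounds of $d$ consecutive blocks. The prefixes within a round are distinct. During block $t$, use the policy that writes $w_t$ in the first $d$ steps and then, from any state beginning with $w_{t'}$ for a block $t'$ of the current round, writes $x_{t'}$. Elsewhere it plays action $1$. This policy is optimal throughout block $t$, and we keep the last one after block $B$.

Within a round, consecutive policies differ at one step, which adds $2$ to $P_T$. Between rounds they differ at no more than $2d$ steps, which adds at most $4d$. Thus $P_T\le2(B-1)+4d\lfloor(B-1)/d\rfloor\le6(B-1)\le P$. \qed

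\end{document}
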